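# An Impossibility Theorem for Continuous Adaptive Ranking in the Constrained Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained cross-entropy method ranks infeasible policies by the value of one constraint. We ask whether it can balance several constraints by itself, using the current samples. We consider all elite rules that respect Pareto dominance and depend continuously on the current population. We prove that such a rule either agrees with one fixed scalarization on all populations whose violations have a positive continuous density, or fails on some smooth feasible problem. On that problem the Gaussian algorithm, started from a suitable distribution and late enough in its schedule, stays bounded and oscillates forever with high probability. If violations may be arbitrarily large and the rule does not depend on their units, the only possible scalarizations are weighted geometric means. Every other such rule can be led from a nearly feasible distribution to one that violates all constraints by an arbitrarily large amount. The results cover rank sums and median-normalized sums of violations. An example shows that the dichotomy fails without continuity.**

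## I. Introduction

We consider the search for a policy that meets several safety requirements at once. A mobile robot may have to bound its collision probability, its energy use and its travel time. These quantities have different units, and early in learning a typical policy exceeds all three bounds. The learner must nevertheless decide which of its unsafe policies are the better ones.

The constrained cross-entropy (CCE) method of Wen and Topcu [1] makes this decision for one constraint. It samples policies and, while feasible samples are scarce, moves the sampling distribution toward the *elite* samples with the smallest constraint values. The analysis in [1] relates the iterates to an ordinary differential equation (ODE) and gives conditions for convergence to an equilibrium. The paper closes by remarking that several constraints call for either a ranking of the constraints or a hand-made map to a single scalar.

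There is an apparent third option. The algorithm could divide each violation by its median in the current population, or add up the ranks of a sample under the separate constraints. These rules need no tuning and never prefer a sample that is worse in every constraint. For one constraint they reduce to the ranking that CCE uses for infeasible samples. This raises a question: Can any rule of this kind be relied on?

Our contributions are threefold.

First, we answer the question for all continuous rules that select a Pareto lower set. Unless the rule is a fixed scalarization on populations with a positive continuous density, there is a problem on which the algorithm oscillates forever with high probability (Theorem 1). This holds for the finite-sample algorithm with Gaussian sampling and adaptive variance, for a suitable initial distribution, and for every sufficiently late tail of a schedule allowed in [1]. One policy parameter and a constant objective suffice.

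Second, we treat rules in this class that are defined for unbounded violations and do not depend on units. Apart from weighted geometric means, each of them can be driven to make *all* violations arbitrarily large (Theorem 2). Among rules that use only ranks, the exceptions are those that consult a single constraint on these populations.

Third, we give an adaptive but discontinuous rule that never has the trapping regions behind Theorem 1. The continuity assumption therefore cannot be removed.

## II. Related Work

Existing versions of CCE for several constraints take the two routes named in [1]. Lindner et al. [2] sort by the number of violated constraints and then by total violation. Roldan Sanchez et al. [3] filter samples through a priority order. In evolutionary computation, penalty coefficients computed from the population [4] and sums of ranks [5], [6] are common.

The ODE analysis of cross-entropy methods in [1] follows Hu, Hu and Chang [7] and rests on stochastic approximation [8]. For a fixed scalar score, Ollivier et al. [9] and Akimoto and Ollivier [10] showed that the idealized update improves a quantile of the score. Proposition 1 below adapts their argument. Theorem 1 goes in the opposite direction and shows that, among continuous rules, a fixed score is necessary.

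Failures of particular schemes are known. Some multi-objective selection schemes lose quality over time [11], and group-normalized policy updates have a potential only under a curl condition [12]. We know of no earlier result that classifies all continuous elite rules in this way, or that derives nonconvergence of the sampled algorithm for every adaptive one.

Several of our ideas come from economics and statistics. The link between improving loops and nonintegrability is Ville's axiom [13]. The appearance of geometric means and dictators in Theorem 2(i) is classical for a fixed ordering [14], [15]. There, independence from the other alternatives is assumed, whereas we derive it from the behavior of the algorithm. Theorem 2(ii) resembles McKelvey's theorem on voting agendas [16], although here the problem is fixed in advance and the algorithm chooses its own path. Property (4) below is a relative of the locality axiom for quantiles [17]. The proofs also use the chattering approximation of relaxed controls [18] and a planar oscillator of FitzHugh's type [19].

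## III. Preliminaries

Fix the number $m$ of constraints and $b\in(0,\infty]$. Let $Q=(0,b)^m$, with closure $\bar Q\subset\mathbb R^m$. We write $y\le y'$ and $y\prec y'$ for weak and strict inequality in every coordinate. A set $A\subset Q$ is a *lower set* if $y\in Q$, $y'\in A$ and $y\le y'$ imply $y\in A$. Boundaries and closures of such sets are taken in $Q$. We call $A^e=Q\setminus\mathrm{cl}\,A$ the exterior of $A$.

**Lemma 1.** *The interior and closure of a lower set are lower sets, and its boundary is Lebesgue null. If $A,A'$ are open lower sets and $A\not\subset A'$, then $A\setminus A'$ contains a ball.*

*Proof.* If $y\in Q$ and $y\prec y'\in\mathrm{cl}\,A$, then $y\in\mathrm{int}\,A$. This gives the first claim. It also shows that each line parallel to $\mathbf 1=(1,\dots,1)$ meets $\partial A$ at most once, so $\partial A$ is null. If $y\in A\setminus A'$, then all $y'\succ y$ close to $y$ lie in $A\setminus A'$. □

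A law on $\bar Q$ is *regular* if it has a continuous, strictly positive density on $Q$. We identify it with that density, and write $g(A)=\int_A g$ for any integrable $g$. Convergence of measures means weak convergence.

Let $\Gamma(\theta)=(\theta,\theta^2)$. We index the Gaussian density $f_\eta$ with mean $u$ and variance $s$ by $\eta=\mathbb E_\eta[\Gamma]=(u,u^2+s)$. This parameter ranges over $\mathcal E=\{\eta_2>\eta_1^2\}$. For $U\in C^2$ with polynomially bounded derivatives, Gaussian integration by parts shows that the velocity $\dot\eta=\mathrm{Cov}_\eta(\Gamma,U)$ corresponds to

$$\dot u=s\,\mathbb E_\eta[U'],\qquad \dot s=s^2\,\mathbb E_\eta[U'']. \tag{1}$$

## IV. Elite Rules for Several Constraints

### A. Problem Formulation

For constraints $H_j(\pi_\theta)\le d_j$, let $h_j(\theta)=\max(H_j(\pi_\theta)-d_j,0)$ be the violations. An *instance* is a smooth map $h:\mathbb R\to\bar Q$ that vanishes outside a bounded interval, so feasible policies always exist. Every instance comes from a one-step Markov decision process with action $\theta$, costs $h_j(\theta)$ and bounds $d_j=0$.

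We take the objective to be $G\equiv1$. The objective weights in Step 11 of [1, Algorithm 1] are then equal, so any failure is caused by the ranking.

An *elite rule* is a Borel map that assigns to each law $\mu$ on $\bar Q$ a nonzero measure $e(\mu)\le\mu$. The density $w_\mu=de(\mu)/d\mu\in[0,1]$ marks the selected violation vectors.

**Assumption 1.** *For every regular $\mu$:*

*(1a) $e(\mu)$ is the restriction of $\mu$ to a lower set $A(\mu)$ with $0<\mu(A(\mu))<1$.*

*(1b) If laws $\mu_n$ converge to $\mu$, then $e(\mu_n)\to e(\mu)$.*

Part (1a) says that a vector dominating an elite vector is also elite. The elite fraction may vary with $\mu$. By Lemma 1 we may take $A(\mu)$ open, and it is then unique.

**Definition 1.** *A rule is* scalar *if there is one Borel function $\varphi:Q\to\mathbb R$ such that, for every regular $\mu$, the set $A(\mu)$ equals some sublevel set $\{\varphi\le c\}$ up to a null set. Otherwise the rule is* adaptive.

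For a law $\Lambda$ of $(\theta,y)$ with $y$-marginal $\mu$, define the elite moment

$$\mathcal M(\Lambda)=\frac{\int\Gamma(\theta)\,w_\mu(y)\,d\Lambda}{\int w_\mu(y)\,d\Lambda}.$$

Let $\Lambda^h_\eta$ be the law of $(\theta,h(\theta))$ for $\theta\sim f_\eta$. Let $\hat\Lambda_{\eta,n}$ be the empirical law of $n$ independent draws from it. With the given elite rule, the CCE update [1, Eq. (14)] becomes

$$\eta_{l+1}=\alpha_l\,\mathcal M(\hat\Lambda_{\eta_l,n_l})+(1-\alpha_l)\big(\lambda_l\bar\Gamma_l+(1-\lambda_l)\eta_l\big), \tag{2}$$

where $\bar\Gamma_l$ is the mean of $\Gamma$ over all $n_l$ samples.

**Assumption 2.** *The gains $\alpha_l\in(0,1)$ decrease to $0$, and $\sum_l\alpha_l=\infty$. For some $c>0$, $n_l\ge c\,l^c$. Finally, $\lambda_l\in[0,1)$ and $\sum_l\lambda_l^2/n_l<\infty$.*

This covers the schedules of [1, Assumption (2b)], and it is preserved by discarding initial terms. The mean field of (2) is

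$$\tilde L(\eta)=\mathcal M(\Lambda_\eta^h)-\eta. \tag{3}$$

**Definition 2.** *A* trap *is a nonempty compact set $R\subset\mathcal E$ such that, at each $\eta\in R$, we have $\tilde L(\eta)\ne0$ and $\eta+\alpha\tilde L(\eta)\in R$ for all small $\alpha>0$.*

**Remark 1.** We use the Gaussian family of the experiments in [1], rather than the compact parameter space of its analysis. The counterexamples extend to any number of policy parameters, with diagonal or full covariance. Indeed, if $h$ depends only on the first parameter, then the moments of that parameter obey (2).

### B. The Structure of Adaptive Rules

Assumption 1 is in force in Sections IV-B to IV-D. We first show that elite sets move continuously.

**Lemma 2.** *Let $\mu_n\to\mu$, all regular. For large $n$, a given compact subset of $A(\mu)$ lies in $A(\mu_n)$, and a given compact subset of $A(\mu)^e$ lies in $A(\mu_n)^e$. If $g_n\to g$ in $L^1$, then $g_n(A(\mu_n))\to g(A(\mu))$.*

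*Proof.* Let $y\in A(\mu)$. The open set $\{y'\in Q:y'\succ y\}$ has positive $e(\mu)$-measure, so it meets $A(\mu_n)$ for large $n$. Then $A(\mu_n)$ contains $\{z\in Q:z\prec y\}$. Finitely many such sets cover the given compact set.

For the exterior, reverse the order and use the measures $\mu_n-e(\mu_n)$. The indicators of $A(\mu_n)$ therefore converge almost everywhere, which gives the last claim. □

Call $\beta\in C_c(Q)$ *hidden at* $\mu$ if its support avoids $\partial A(\mu)$ and $\beta(A(\mu))=\beta(Q)=0$. Such a perturbation rearranges mass within the elite set and within its exterior, but moves none between them. Call the rule *sensitive* if, for some regular $\mu$ and some $\beta$ hidden at $\mu$, we have $A(\mu+x\beta)\ne A(\mu)$ for values of $x$ arbitrarily close to $0$.

**Lemma 3.** *Every adaptive rule is sensitive.*

*Proof.* Suppose the rule is not sensitive. We claim that for regular $\mu,\mu'$ and $A=A(\mu)$,

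$$\mu'(A)=\mu(A)\quad\Longrightarrow\quad A(\mu')=A. \tag{4}$$

First let $\mu'-\mu$ be hidden at $\mu$. Consider the set of $x\in[0,1]$ with $A(\mu+x(\mu'-\mu))=A$. It contains $0$ and is closed by (1b). It is open because $\mu'-\mu$ is hidden at each of the corresponding laws. Hence it contains $1$.

In general, take continuous functions $\chi_n:Q\to[0,1]$, compactly supported in $Q\setminus\partial A$, that increase to $1$ on that set. Put
$$\mu_n=(1-\chi_n)\mu+c_n\chi_n\mu'.$$
Here $c_n$ equals $(\chi_n\mu)(A)/(\chi_n\mu')(A)$ on $A$, and the analogous ratio on $A^e$. For large $n$, the law $\mu_n$ is regular and $\mu_n-\mu$ is hidden at $\mu$, so $A(\mu_n)=A$. Both ratios tend to $1$, so $\mu_n\to\mu'$ in $L^1$. Now (1b) gives (4).

Next suppose that $A=A(\mu)$ and $A'=A(\mu')$ are not nested. Each of the four cells into which they divide $Q$ contains a ball. For the two differences this is Lemma 1. For $A\cap A'$ and $A^e\cap A'^e$, take a coordinatewise minimum and maximum, respectively.

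Let $\rho=\mu(A)$ and $\rho'=\mu'(A')$. Take a small multiple of a regular density and add one bump in each cell. This yields a regular $\nu$ with cell masses
$$\rho\rho',\quad\rho(1-\rho'),\quad(1-\rho)\rho',\quad(1-\rho)(1-\rho'),$$
so that $\nu(A)=\rho$ and $\nu(A')=\rho'$. By (4), $A=A(\nu)=A'$, a contradiction.

The elite sets thus form a chain $\mathcal A$. Fix a regular $\nu_0$ and set $\varphi(y)=\inf\{\nu_0(A):y\in A\in\mathcal A\}$, with $\inf\emptyset=1$. This function is upper semicontinuous. If $A\in\mathcal A$ and $c=\nu_0(A)$, then $A\subset\{\varphi\le c\}$.

Conversely, for any $\varepsilon>0$, the set $\{\varphi\le c\}$ is covered by the members of $\mathcal A$ of measure below $c+\varepsilon$. Their union has measure at most $c+\varepsilon$, because each of its compact subsets lies in one member. Hence $A=\{\varphi\le c\}$ up to a null set, and the rule is scalar. □

A hidden perturbation can therefore change what an adaptive rule selects, without being favored or penalized itself. The next lemma turns this effect into a switch $p$ and a restoring term $k$.

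**Lemma 4.** *For an adaptive rule there are $\mu$, $\beta\in C_c(Q)$ and $x_0>0$ with the following properties. The laws $\mu_x=\mu+x\beta$, $|x|\le x_0$, are regular, and $\beta(A(\nu))=0$ for every regular $\nu$ in a neighborhood of this segment. Write $A_x=A(\mu_x)$. For every $\tau\in(0,x_0)$ there are $\gamma_0,\gamma_1,\gamma_2\in C_c(Q)$ with integral zero, and points $-\tau<x_1<x_2<x_3<x_4<\tau$, such that the continuous functions $p(x)=\gamma_1(A_x)$ and $k(x)=\gamma_2(A_x)$ satisfy:*

- *$\gamma_0(A_x)=1$ and $0\le p(x)\le1$ for $|x|\le x_0$;*
- *$p=0$ and $k\ge0$ on $[x_1,x_2]$, with $k(x_1)>0$;*
- *$k=0$ on $[x_2,x_3]$;*
- *$p=1$ and $k\le0$ on $[x_3,x_4]$, with $k(x_4)<0$.*

*Proof.* Let $\mu,\beta$ witness sensitivity. Choose probability densities $\kappa_+\in C_c(A(\mu))$ and $\kappa_-\in C_c(A(\mu)^e)$. By Lemma 2, every regular $\nu$ in an open neighborhood of $\mu$ satisfies
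$$\beta(A(\nu))=0,\qquad\kappa_+(A(\nu))=1,\qquad\kappa_-(A(\nu))=0.$$
Choose $x_0$ so that the segment consists of regular laws in this neighborhood.

After replacing $\beta$ by $-\beta$ if necessary, there are pairs $x^-<x^+$ arbitrarily close to $0$ with $A_{x^+}\not\subset A_{x^-}$. Take one in $(-\tau,\tau)$. By Lemma 1, $A_{x^+}\setminus A_{x^-}$ contains closed balls $B_1\prec B_2\prec B_3$, where the order holds between all their points. Let $\kappa_i$ be a continuous probability density supported in $B_i$, and put $P_i(x)=\kappa_i(A_x)$. These functions are continuous, with $P_i(x^-)=0$ and $P_i(x^+)=1$.

Let $x_3=\inf\{x>x^-:P_3(x)>0\}$. The ball $B_3$ meets $\mathrm{cl}\,A_{x_3}$, since otherwise $P_3$ would vanish near $x_3$ by Lemma 2. Hence $B_1\cup B_2\subset A_{x_3}$, and $P_1=P_2=1$ near $x_3$. Choose $x_4\in(x_3,x^+)$ with $P_3(x_4)>0$ and $P_1=P_2=1$ on $[x_3,x_4]$.

Let $x_2=\sup\{x<x_3:P_1(x)<1\}$, which lies in $(x^-,x_3)$. Lemma 2 gives $B_1\not\subset A_{x_2}$. Hence $B_2\cup B_3\subset A_{x_2}^e$, and $P_2=P_3=0$ near $x_2$. Choose $x_1\in(x^-,x_2)$ with $P_1(x_1)<1$ and $P_2=P_3=0$ on $[x_1,x_2]$.

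Finally set
$$\gamma_0=\kappa_+-\kappa_-,\qquad\gamma_1=\kappa_2-\kappa_-,\qquad\gamma_2=\kappa_++\kappa_--\kappa_1-\kappa_3.$$
Then $p=P_2$ and $k=1-P_1-P_3$ have the stated properties. □

### C. Nonconvergence Analysis

The main result is the following.

**Theorem 1.** *Let an adaptive rule satisfy Assumption 1. There are an instance and compact sets $R\subset N\subset\mathcal E$, with $\mathrm{int}\,R\ne\emptyset$, such that:*

*(i) $R$ is a trap, and $\tilde L$ has no zero in $N$.*

*(ii) Let Assumption 2 hold and let $\delta>0$. For all large $l_0$, a run of (2) started at iteration $l_0$ from any point of $R$ satisfies, with probability at least $1-\delta$,*
$$\eta_l\in N\ \text{ for all }l\ge l_0,\qquad\liminf_l s_l\le4.8,\qquad\limsup_l s_l\ge5.2,$$
*where $s_l$ is the sampling variance.*

Thus confinement to a compact set does not give convergence, and no hypothesis on the isolation of equilibria in that set can restore it.

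The proof first allows the violation vector of a policy to be random. A *kernel* is a measurable family of probability densities $K_\theta$ on $Q$ for which every mixture $\mu_\eta=\int f_\eta(\theta)K_\theta\,d\theta$ is regular. Let $\Lambda_\eta$ have density $f_\eta(\theta)K_\theta(y)$. The field of the kernel is

$$F_K(\eta)=\mathcal M(\Lambda_\eta)-\eta=\frac{\mathrm{Cov}_\eta\big(\Gamma(\theta),K_\theta(A)\big)}{\mu_\eta(A)},\qquad A=A(\mu_\eta). \tag{5}$$

Lemma 5 replaces a kernel by an instance. Lemma 6 passes from an ODE to the algorithm.

**Lemma 5.** *The field $F_K$ is continuous. For any compact $N\subset\mathcal E$ and $\zeta>0$, there is an instance with $|\tilde L-F_K|\le\zeta$ on $N$ and*
$$\sup_{\eta\in N}\Pr\big(|\mathcal M(\hat\Lambda_{\eta,n})-\eta-F_K(\eta)|>\zeta\big)=O(n^{-j})\quad\text{for every }j.$$
*Given finitely many bounded continuous functions $\psi$ on $\bar Q$, we may also require $|\mathbb E_\eta\psi(h)-\int\psi\,d\mu_\eta|\le\zeta$ on $N$ for each of them.*

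*Proof.* Let $C=1+\max_N\mathbb E_\eta\theta^4$. We first claim that $\Lambda_n\to\Lambda_\eta$ and $\int\theta^4d\Lambda_n\le C$ imply $\mathcal M(\Lambda_n)\to\mathcal M(\Lambda_\eta)$.

Let $\nu_n$ be the $y$-marginal of $\Lambda_n$, and put $w_n=w_{\nu_n}$ and $A=A(\mu_\eta)$. For continuous $\chi:\bar Q\to[0,1]$ we have $|w_n-\chi|\le w_n(1-\chi)+(1-w_n)\chi$. So (1b) gives
$$\limsup_n\int|w_n-\chi|\,d\nu_n\le\int|\mathbf 1_A-\chi|\,d\mu_\eta .$$
The right side can be made arbitrarily small. By the Cauchy–Schwarz inequality and the moment bound, replacing $w_n$ or $\mathbf 1_A$ by $\chi$ then changes the numerator and denominator of $\mathcal M$ arbitrarily little for large $n$. The integrals of $\Gamma\chi$ and $\chi$ converge by uniform integrability. This proves the claim, and with it the continuity of $F_K$.

Metrize weak convergence by $d(\Lambda,\Lambda')=\sum_i2^{-i}|\int\psi_i\,d(\Lambda-\Lambda')|$, for suitable continuous $\psi_i$ with $|\psi_i|\le1$. By the claim and compactness, there is $r>0$ such that, for all $\eta\in N$,

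$$d(\Lambda,\Lambda_\eta)<2r\ \text{ and }\int\theta^4d\Lambda\le C\quad\Longrightarrow\quad|\mathcal M(\Lambda)-\mathcal M(\Lambda_\eta)|\le\zeta. \tag{6}$$

Divide $[-i,i]$ into intervals of length $1/i$. On each interval, choose a measurable map that sends the uniform law to the average of $K_\theta$ over that interval. Together these maps define $g^i$, which we extend by zero. Since $\bar Q$ is a box containing $0$, truncation and mollification give an instance $h^i$ with $|h^i-g^i|\le1/i$ outside a set of length $1/i$. For $\psi\in C_c(\mathbb R\times\bar Q)$, uniform continuity yields
$$\int\psi(\theta,h^i(\theta))\,d\theta\to\iint\psi(\theta,y)K_\theta(y)\,dy\,d\theta.$$

If $\eta_i\to\eta$ in $N$, then $f_{\eta_i}\to f_\eta$ uniformly, so $\Lambda^{h^i}_{\eta_i}\to\Lambda_\eta$. For large $i$, the instance $h=h^i$ therefore satisfies $\sup_Nd(\Lambda^h_\eta,\Lambda_\eta)<r$ and the last requirement of the lemma. The bound on $\tilde L$ follows from (6).

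Hoeffding's inequality, applied to finitely many $\psi_i$, shows that $d(\hat\Lambda_{\eta,n},\Lambda^h_\eta)\ge r$ has probability exponentially small in $n$. All moments of $\theta^4$ are bounded on $N$. The Marcinkiewicz–Zygmund and Markov inequalities then show that $\int\theta^4d\hat\Lambda_{\eta,n}>C$ has probability $O(n^{-j})$ for every $j$. Both bounds are uniform on $N$, and (6) completes the proof. □

**Lemma 6.** *Let $F$ be a bounded continuous field on $\mathbb R^2$, let $R\subset N\subset\mathcal E$ be compact, and let $T,\vartheta>0$. There is $\zeta>0$ with the following property. Suppose that Assumption 2 holds and that, for some instance and some $\varepsilon>0$,*

$$\sup_{\eta\in N}\Pr\big(|\mathcal M(\hat\Lambda_{\eta,n})-\eta-\varepsilon F(\eta)|>\varepsilon\zeta\big)=O(n^{-j})\quad\text{for every }j. \tag{7}$$

*Start (2) in $R$ at iteration $l_0$, and interpolate linearly so that step $l$ takes time $\varepsilon\alpha_l$. With probability tending to $1$ as $l_0\to\infty$, uniformly in the starting point, the following hold until the path first leaves $N$:*

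- *Every step is shorter than $\vartheta$.*
- *Every piece of the path that starts in $R$ and lasts at most $T$ stays within $\vartheta$ of a solution of $\dot\eta=F(\eta)$ that starts in $R$.*

*Proof.* Write (2) as
$$\eta_{l+1}-\eta_l=\varepsilon\alpha_l\big(F(\eta_l)+r_l\big)+D_l,\qquad D_l=(1-\alpha_l)\lambda_l(\bar\Gamma_l-\eta_l),$$
and stop at the first iterate outside $N$. By (7) and a union bound, $|r_l|\le\zeta$ holds for all steps with probability tending to $1$.

The $D_l$ are martingale differences with variance $O(\lambda_l^2/n_l)$. By Doob's inequality, all their partial sums from $l_0$ have norm at most $\zeta$, with probability tending to $1$. We may also assume $\varepsilon\alpha_{l_0}\le\zeta$.

On these events the steps have length $O(\zeta)$. On each window of length at most $T$, the path satisfies the integral form of the ODE with an error that tends to $0$ with $\zeta$, independently of $\varepsilon$. Suppose the second conclusion failed for such paths along a sequence $\zeta\to0$. Extend the offending pieces to length $T$ by solutions of the ODE. The Arzelà–Ascoli theorem, applied to the integral terms, gives a subsequence that converges uniformly to a solution starting in $R$. This is a contradiction. □

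We can now prove Theorem 1.

*Proof.* **Step 1: a planar field.** Take the objects of Lemma 4, with $\tau$ to be chosen below. Let $\xi=u/\sqrt s$ and
$$x(\xi)=\mathbb E_\eta[x_0\,\mathrm{sign}\,\theta]=x_0(2\Phi(\xi)-1),$$
where $\Phi$ is the standard normal distribution function. Define $\xi_i$ by $x(\xi_i)=x_i$. We evaluate $p$, $k$ and $\varrho=\mu_x(A_x)\in(0,1)$ at $x=x(\xi)$. For $M>0$ put
$$U_0=4\theta+\theta^2-\frac{\theta^3}{3}-\frac{\theta^4}{12},\qquad U_1=2\theta+3\theta^2,\qquad U_2=M\theta,$$
and define the continuous field
$$F(\eta)=\varrho^{-1}\,\mathrm{Cov}_\eta(\Gamma,\ U_0+pU_1+kU_2).$$

Let $q=\frac32\xi+s^{-1/2}$. By (1), solutions of $\dot\eta=F(\eta)$ satisfy

$$\begin{aligned}
\varrho\,\dot\xi&=\sqrt s\,(4+2p-s+Mk)+O(\xi),\\
\varrho\,\dot s&=s^2(2+6p-s)+O(\xi),\\
\varrho\,\dot q&=\sqrt s\,\big(5-s+\tfrac32Mk\big)+O(\xi).
\end{aligned} \tag{8}$$

The switch $p$, whose shape on $[x_2,x_3]$ is unknown, cancels from the leading term of the last line. For $1\le s\le9$ and $|\xi|\le1$, the implied constants are absolute. They do not involve $M$, because $U_2$ contributes exactly $\sqrt s\,Mk$ to the first line and nothing to the second.

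Choose $\tau$ so small that, on $[\xi_1,\xi_4]\times[1,9]$, we have $|\xi|<0.001$ and each error term is below $0.01$ in absolute value. Then choose $M$ with $Mk(x_1)\ge6$ and $Mk(x_4)\le-6$.

**Step 2: an invariant annulus.** Define
$$D=\{\xi_2<\xi<\xi_3,\ \ 5.5^{-1/2}<q<4.5^{-1/2}\},$$
$$R=\{\xi_1\le\xi\le\xi_4,\ \ 1\le s\le9\}\setminus D.$$
On the two $q$-edges of $D$, the variance $s$ lies in $(5.4,5.6)$ and $(4.4,4.6)$, respectively. Lemma 4 and (8) give the following signs within the rectangle.

| Location | Sign | Location | Sign |
|---|---|---|---|
| $s=1$ | $\dot s>0$ | $s=9$ | $\dot s<0$ |
| $\xi=\xi_1$ | $\dot\xi>0$ | $\xi=\xi_4$ | $\dot\xi<0$ |
| $\xi=\xi_2,\ s\ge4.4$ | $\dot\xi<0$ | $\xi=\xi_3,\ s\le5.6$ | $\dot\xi>0$ |
| edge $q=5.5^{-1/2}$ of $D$ | $\dot q<0$ | edge $q=4.5^{-1/2}$ of $D$ | $\dot q>0$ |

Thus $F$ crosses every edge strictly into $R$. Every solution starting in $R$ stays there, and lies in $\mathrm{int}\,R$ at positive times. This does not require uniqueness of solutions.

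**Step 3: oscillation.** Suppose a solution in $R$ has $s\ge4.8$ at all times. If it ever has $\xi\le\xi_2$, the table shows that this persists. Then $p=0$ and $\dot s<-1$ forever, which is impossible. So $\xi>\xi_2$ and $k\le0$ at all times.

Whenever $s\le5.3$, avoiding $D$ now forces $\xi\ge\xi_3$, where $p=1$ and $\dot s>1$. Hence $s\ge5.3$ from some time on. But then $\dot q<-0.2$ forever, although $q$ is bounded on $R$.

Similarly, suppose $s\le5.2$ at all times. The condition $\xi\ge\xi_3$ would persist and give $\dot s>1$. So $\xi<\xi_3$ and $k\ge0$ at all times. Whenever $s\ge4.7$, we must have $\xi\le\xi_2$ and $\dot s<-1$. Hence $s\le4.7$ from some time on, and then $\dot q>0.2$ forever, which is again impossible.

Every solution from $R$ therefore visits both $\{s<4.8\}$ and $\{s>5.2\}$. In particular, $F$ has no zero in $R$, nor in some compact neighborhood $N\subset\mathcal E$ of $R$.

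The solutions from $R$ form a compact set under locally uniform convergence. Hence there are $T,\vartheta>0$ with two properties. First, each solution enters both of these open sets to depth greater than $2\vartheta$ before time $T$. Second, at time $T$ its distance from $\partial R$ exceeds $\vartheta$. We also take $\vartheta<\mathrm{dist}(R,\partial N)$.

Extend $F$ from $N$ to a bounded continuous field on $\mathbb R^2$, and take $\zeta$ from Lemma 6. Decrease $\zeta$ so that every field within $\zeta$ of $F$ on $N$ has no zero there and has the signs in the table.

**Step 4: the instance.** Let $\tilde U_i$ be bounded truncations of $U_i$, and set
$$K_\theta=\mu+x_0\,\mathrm{sign}(\theta)\,\beta+\varepsilon\sum_{i=0}^2\tilde U_i(\theta)\,\gamma_i .$$
For small $\varepsilon$ this is a kernel, and $\mu_\eta=\mu_{x(\xi)}+O(\varepsilon)$ in $L^1$. Let $A=A(\mu_\eta)$. For small $\varepsilon$, Lemma 4 gives $\beta(A)=0$ exactly. Equation (5) becomes
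$$F_K(\eta)=\frac{\varepsilon}{\mu_\eta(A)}\sum_{i=0}^2\gamma_i(A)\,\mathrm{Cov}_\eta(\Gamma,\tilde U_i).$$

By Lemma 2 and compactness, $(\mu_\eta(A),\gamma_0(A),\gamma_1(A),\gamma_2(A))$ tends to $(\varrho,1,p,k)$ uniformly on $N$ as $\varepsilon\to0$. Choosing first the truncation level and then $\varepsilon$, we obtain $|F_K-\varepsilon F|\le\varepsilon\zeta/2$ on $N$.

Apply Lemma 5 with tolerance $\varepsilon\zeta/2$. The resulting instance has $|\tilde L/\varepsilon-F|\le\zeta$ on $N$, which proves (i). It also satisfies (7). On the event of Lemma 6, induction over the windows $[jT,(j+1)T]$ shows that the path never leaves $N$ and ends each window in $R$. Each window yields an iterate with $s_l<4.8$ and one with $s_l>5.2$. Since $\sum_l\alpha_l=\infty$, there are infinitely many windows, which proves (ii). □

### D. Rules That Do Not Depend on Units

Let $b=\infty$. A rule *commutes* with a diffeomorphism $g$ of $Q$ if $A(g_\#\mu)=g(A(\mu))$ for all regular $\mu$. It is *unit-free* if it commutes with multiplication of each coordinate by any positive constant. For such rules, the local effect found above can be accumulated without bound.

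**Theorem 2.** *Let $b=\infty$, and let a unit-free rule satisfy Assumption 1.*

*(i) If the rule is scalar, there are fixed weights $a_j\ge0$ with sum $1$ such that every $A(\mu)$ has the form $\{\prod_jy_j^{a_j}<c\}$. If the rule also commutes with squaring any one coordinate, as rank-based rules do, then only one weight is nonzero.*

*(ii) If the rule is adaptive, then for every $\delta\in(0,1)$ there are an instance and $\eta^\circ\in\mathcal E$ with*
$$\Pr\nolimits_{\eta^\circ}\big(\max_jh_j(\theta)<\delta\big)>1-\delta$$
*and the following property. Under Assumption 2 and for all large $l_0$, a run started from $\eta^\circ$ at iteration $l_0$ reaches, with probability at least $1-\delta$, an iterate with*
$$\Pr\nolimits_{\eta_l}\big(\min_jh_j(\theta)>1/\delta\big)>1-\delta.$$

*Proof.* We use the coordinates $z_j=\log y_j$, in which the rule commutes with translations of $\mathbb R^m$.

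(i) The elite sets are nested up to null sets, and hence nested by Lemma 1. So an elite set $A$ is comparable with each of its translates. Let $f(z)=\inf\{c:z-c\mathbf 1\in A\}$. This function is finite and nondecreasing, and $f(z+c\mathbf 1)=f(z)+c$. It is therefore Lipschitz, and $A=\{f<0\}$.

Fix $v\in\mathbb R^m$. The function $g(z)=f(z-v)-f(z)$ is constant along $\mathbf 1$. Suppose $g(z)<c<g(z')$. Slide the two points along $\mathbf 1$ until $f(z)=0$ and $f(z'-v)=c$. Then $z$ lies in $A+v+c\mathbf 1$ but not in $A$, and the opposite holds for $z'$. This contradicts comparability.

So $g$ is constant for every $v$, and $f$ is affine. Its gradient $a$ is nonnegative with sum $1$, and nested half-spaces share the same $a$. Squaring $y_j$ halves the $j$th entry of the normal vector. The result is proportional to $a$ for every $j$ only if $a$ has a single nonzero entry.

(ii) We first build a closed loop of populations that the rule regards as improving at every point. Take the objects of Lemma 4 for any $\tau$. Let $x(r)$ be smooth and $1$-periodic with range $[x_2,x_3]$.

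The continuous function $P(r)=p(x(r))$ is not constant, so some smooth $1$-periodic $g_1$ has $\int_0^1Pg_1'=3$. Since $3-Pg_1'$ has mean zero, some smooth $1$-periodic $g_0$ satisfies $g_0'+Pg_1'\ge2$. Set
$$\nu_r=\mu+x(r)\beta+\varepsilon\big(g_0(r)\gamma_0+g_1(r)\gamma_1\big).$$
Fix $\varepsilon$ small. By Lemmas 2 and 4, these laws are regular and $(\partial_r\nu_r)(A(\nu_r))\ge\varepsilon$ for all $r$.

Let $\tilde\nu_r$ be the convolution of $\nu_r$ with a narrow centered Gaussian. Both $\nu_r$ and $\partial_r\nu_r$ change little in $L^1$, uniformly in $r$. By Lemma 2, the inequality persists for $\tilde\nu_r$ with $\varepsilon/2$ in place of $\varepsilon$.

Now add a slow drift toward larger violations:
$$K_r(z)=\tilde\nu_r(z-\omega r\mathbf 1),\qquad\omega>0.$$
The map $r\mapsto K_r$ is $C^2$ into $L^1$, with both derivatives bounded by some $C$. The rule commutes with translations, so for small $\omega$ there is $c>0$ with

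$$(\partial_rK_r)(A(K_r))\ge\frac\varepsilon2-\omega\sup_r\|\mathbf 1\cdot\nabla\tilde\nu_r\|_1\ge2c\quad\text{for all }r. \tag{9}$$

The family $\tilde\nu_r$ is tight. Hence there are $r_-<r_+$ such that $K_{r_-}$ gives mass above $1-\delta/4$ to $\{\max_jy_j<\delta/2\}$, and every $K_r$ with $r\ge r_+$ gives mass above $1-\delta/4$ to $\{\min_jy_j>2/\delta\}$.

The densities $K_\theta$ are positive, continuous and uniformly bounded, so they form a kernel. Put $V_\eta(\theta)=K_\theta(A(\mu_\eta))$. As $s\to0$, we have $\mu_\eta\to K_u$ and $\mathbb E_\eta[\partial_\theta K_\theta]\to\partial_uK_u$ in $L^1$, uniformly in $u$. By (9) and Lemma 2, there is $s^*>0$ such that
$$\mathbb E_\eta[V_\eta']\ge c,\qquad\|\mu_\eta-K_u\|_1<\delta/4$$
whenever $s\le s^*$ and $r_--1\le u\le r_++3$. In this region, (1) and (5) show that solutions of $\dot\eta=F_K(\eta)$ satisfy
$$\dot u\ge cs,\qquad\Big|\frac{d\log s}{du}\Big|\le\frac Cc .$$

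Let $B=(C/c)(r_+-r_-+3)$ and $s^\circ=s^*e^{-B-1}$. Let $\eta^\circ$ have mean $r_-$ and variance $s^\circ$, and define
$$N=\{r_--1\le u\le r_++3,\ \ |\log(s/s^\circ)|\le B+1\}.$$
All solutions from $\eta^\circ$ reach $u=r_++2$ within a common time $T$. Until then they keep a fixed positive distance from $\partial N$.

Apply Lemma 6 to a bounded continuous extension of $F_K|_N$, with $R=\{\eta^\circ\}$, small $\vartheta$, and the factor $\varepsilon$ in (7) equal to $1$. Lemma 5 supplies an instance satisfying (7). For large $l_0$, with probability at least $1-\delta$, some iterate then lies in $N$ and has $u\ge r_+$.

In Lemma 5 we also prescribe two continuous $[0,1]$-valued functions, with tolerance at most $\delta/4$. The first equals $1$ on $\{\max_jy_j\le\delta/2\}$ and vanishes outside $\{\max_jy_j<\delta\}$. The second equals $1$ on $\{\min_jy_j\ge2/\delta\}$ and vanishes outside $\{\min_jy_j>1/\delta\}$. Each of the two sampling probabilities in the theorem is then at least $1-3\delta/4$. □

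### E. Rules Without Traps

We now give a converse to Theorem 1(i). Fix $\rho\in(0,1)$, a Borel map $\varphi:\bar Q\to[0,1]^d$ and a continuous function $J:[0,1]^d\to\mathbb R$. Among all $c\in[0,1]^d$ with $\mu(\varphi\le c)\ge\rho$, choose one that minimizes $J(c)$ and, subject to this, maximizes $\mu(\varphi\le c)$. Select the set $\{\varphi\le c\}$. For $d=1$ and $J(c)=c$, this is the quantile rule of [1] applied to a fixed scalarization.

**Proposition 1.** *For such a rule, no instance has a trap.*

*Proof.* Suppose $R$ is a trap. The function $\Psi(\eta,c)=\Pr_\eta(\varphi(h)\le c)$ is upper semicontinuous. So the set of $(\eta,c)\in R\times[0,1]^d$ with $\Psi\ge\rho$ is compact, and it is nonempty. Choose $(\eta^*,c^*)$ in this set to minimize $J$ and then to maximize $\Psi$.

The choice made by the rule at $\eta^*$ attains the same two values, so we may take it as $c^*$. The derivative of $\Psi(\cdot,c^*)$ at $\eta^*$ in the direction $\tilde L=\tilde L(\eta^*)$ is
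$$\Psi(\eta^*,c^*)\ \tilde L^\top\,\mathrm{Cov}_{\eta^*}[\Gamma]^{-1}\,\tilde L>0.$$
A small step in this direction stays in $R$ and increases $\Psi$, contradicting the choice of $(\eta^*,c^*)$. □

## V. Examples

Throughout this section, $m\ge2$.

### A. Normalized Sums and Rank Sums

Consider the rule that selects the vectors whose score is at most the lower $\rho$-quantile of the scores. The score is one of
$$S_\mu(y)=\sum_j\frac{y_j}{\sigma_j(\mu)},\qquad S_\mu(y)=\sum_j\mu\{y':y_j'\le y_j\}.$$
Here $\sigma_j$ is the median of the $j$th violation, replaced by $1$ if it vanishes. When $b<\infty$, it may instead be the mean or the standard deviation.

At a regular $\mu$, the score is continuous and strictly increasing in each coordinate. Its law has no atoms and is supported on an interval, so its quantiles are unique. This gives (1a). If $\mu_n\to\mu$, then $S_{\mu_n}\to S_\mu$ locally uniformly. The joint laws of $y$ and its score therefore converge, as do the quantiles. This gives (1b).

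These rules commute with exchanging the first two coordinates. If one of them were scalar, each elite set would be nested with its mirror image, and hence equal to it. For normalized sums this fails whenever $\sigma_1\ne\sigma_2$. For rank sums with $b=\infty$, it contradicts Theorem 2(i). An increasing change of coordinates transfers that conclusion to $b<\infty$.

Theorem 1 thus applies to all these rules. For $b=\infty$, Theorem 2(ii) also applies to median normalization and to rank sums.

### B. The Smallest Box

Let $b<\infty$, and take $\varphi(y)=y/b$ and $J(c)=\prod_jc_j$ in Section IV-E. This rule selects a box of least volume that has a corner at the origin and holds a fraction $\rho$ of the population. It satisfies (1a).

If a regular law is concentrated near $y\in Q$, the selected box is close to $[0,y]$. Two incomparable points $y$ therefore give elite sets that are not nested, so the rule is adaptive. By Proposition 1 it has no trap. Theorem 1 is thus false without (1b).

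## VI. Conclusions and Discussions

We showed that the choice described at the end of [1] is forced within the class of continuous Pareto elite rules. To avoid permanent oscillation, such a rule must use one fixed score on all regular populations. If it is also unit-free, that score is a weighted geometric mean. If it uses only ranks, it must give one constraint priority. Adaptive unit-free rules can make every violation arbitrarily large, even though each selection respects Pareto dominance.

The results have several limitations. First, they are worst-case statements. The constraint functions are smooth but oscillate rapidly, we give no numerical bound on $l_0$, and we claim nothing about convex constraints. Second, the classification concerns regular populations, in which every constraint is violated, and the converse concerns traps of the mean field. Third, Assumption 1 excludes rules with memory, rules with graded weights, and normalization by the sample maximum. The smallest-box rule shows that giving up continuity is one way to adapt the ranking without creating traps. Its finite-sample behavior remains open.
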